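# ELECTRE TRI-nB, pseudo-disjunctive: how many assignment questions are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyssou, Marchant and Pirlot have idealized the pseudo-disjunctive version of ELECTRE TRI-nB by a chain of sorting models, all nested in the pseudo-conjunctive one. We ask whether these models allow a partition to be identified, or checked, with fewer assignment questions. We study the worst case, with two categories and $n$ attributes having $m$ known ordered levels each. Let $w$ and $w'$ be the sizes of the two largest layers of this product of chains. In the smallest model, which corresponds to maximal antichains, $(1+o(1))w$ questions are necessary and sufficient as $n\to\infty$, uniformly in $m$. This is half of what the pseudo-conjunctive model requires. For checking and for randomized identification, the $o(1)$ term has exact order $1/n$. In all the larger models, and in the method itself, checking takes exactly $w+w'$ questions when $m\ge3$ and $n\ge10$.

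## 1 Introduction

ELECTRE TRI-nB (Fernández et al., 2017) sorts alternatives by comparing them with sets of limiting profiles. Its pseudo-conjunctive version produces exactly the linear partitions (Bouyssou et al., 2023, hereafter BMP23), a class known as Model $E$. Bouyssou et al. (2025, hereafter BMP25) study the pseudo-disjunctive version, ETRI-nB-pd, through the idealized models
$$F^{\underline u}\subseteq F^u\subseteq F^c\subseteq F\subseteq E.$$
They identify $F^{\underline u}$ with the maximal antichains of a product of chains, and they count these to measure how restrictive it is.

A restrictive model should offer something in return. An analyst who assumes it should be able to infer more from each answer of the decision maker. This paper measures that return, in terms of questions of the form "is this alternative satisfactory?".

For Model $E$, the problem is the classical one of recognizing a monotone function. With binary attributes, the worst-case number of questions is the total size of the two middle layers (Hansel, 1966). For longer scales, see Alekseev (1976), Linial and Saks (1985) and Cheng et al. (2008). BMP23 (Section 2.2.2) discuss the questions needed to check a given pseudo-conjunctive model. We know of no corresponding result for the pseudo-disjunctive models or for maximal antichains. The closest one is due to Ilinca and Kahn (2013): a Boolean lattice of width $w$ has $2^{(1/2+o(1))w}$ maximal antichains. This gives a lower bound of about $w/2$ questions, which turns out to be half the true value.

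We obtain two results. First, as soon as an indifference threshold is allowed on one (unspecified) attribute, checking is exactly as costly as in Model $E$, provided $m\ge3$ and $n\ge10$ (Theorem 1). Second, Model $F^{\underline u}$ asymptotically halves the number of questions as $n$ grows, whatever the common length of the scales (Theorem 2).

## 2 Framework and notation

The set of attributes is $N=\{1,\dots,n\}$ and the set of alternatives is $X=\{0,\dots,m-1\}^n$, with $m\ge2$. It is ordered coordinatewise by $\ge$, with asymmetric part $>$. Let $e_i$ be the $i$th unit vector. The *upper covers* of $x$ are the elements $x+e_i$ of $X$, and its *lower covers* are the elements $x-e_i$ of $X$.

The *rank* of $x$ is $|x|=\sum_i x_i$, and the *layer* $L_k$ consists of the alternatives of rank $k$. We put
$$r=n(m-1),\qquad h=\lfloor r/2\rfloor,\qquad w=|L_h|,\qquad w'=|L_{h+1}|.$$
The set $X$ can be partitioned into saturated chains that are symmetric about rank $r/2$ (de Bruijn et al., 1951). Hence an antichain has at most $w$ elements, and a union of two antichains has at most $w+w'$. By Chebyshev's inequality, at least two thirds of the alternatives have a rank within $m\sqrt n/2$ of $r/2$. Therefore
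$$w\ge \frac{m^{n-1}}{3\sqrt n}.\tag{1}$$

A partition $\langle\mathcal A,\mathcal U\rangle$ of $X$ into satisfactory and unsatisfactory alternatives is *monotone* if $\mathcal A$ is an up-set. We often specify it by $\mathcal U$ alone. It is *reduced* if, moreover, for all $i\in N$ and $a\in\{1,\dots,m-1\}$, there is $x\in\mathcal A$ with $x_i=a$ and $x-e_i\in\mathcal U$. This is the convention of BMP25 that no two levels are equivalent. By a *partition of Model $M$* we mean a reduced partition having a representation in $M$.

The analyst knows $X$, its order and the model, but not the parameters of the representation. A *question* reveals the category of one alternative.

**Definition 1.** For a model $M$:

- $Q_M$ is the least $q$ such that some deterministic adaptive strategy identifies every partition of $M$ with at most $q$ questions.
- $\overline Q_M$ is the analogous bound on the expected number of questions, for randomized strategies that never err.
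- $C_M$ is the least $q$ such that every partition of $M$ has a *checking set* of size at most $q$. This is a set of alternatives on which no other partition of $M$ agrees with it.

The number $C_M$ is the teaching dimension of Goldman and Kearns (1995). The alternatives asked about in any run of a strategy form a checking set, so that
$$C_M\le\overline Q_M\le Q_M.$$
All asymptotic statements refer to $n\to\infty$, with implied constants that do not depend on $m$.

## 3 The pseudo-disjunctive models: a digest

Let $S$ be an outranking relation on $X$, with asymmetric part $P$. We say that $x$ *beats* $z$ if $x\,P\,z$. Let $\mathcal P\subseteq X$ be a set of profiles, none of which beats another. The pseudo-disjunctive rule is
$$x\in\mathcal U\iff \text{some profile beats }x\text{ and }x\text{ beats no profile}.\tag{2}$$

**Definition 2 (BMP25).** In Model $F$, each attribute carries a semiorder $S_i$ and a veto relation $V_i$. The latter is a strict semiorder contained in the asymmetric part of $S_i$, and both are compatible with a common weak order. There is a family $\mathcal F\subseteq2^N$ closed under taking supersets. The partition is given by (2), where
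$$x\,S\,z\iff\{i:x_i\,S_i\,z_i\}\in\mathcal F\ \text{ and }\ z_i\,V_i\,x_i\text{ for no }i.$$
Model $F^c$ has no vetoes. Model $F^u$ has, in addition, $\mathcal F=\{N\}$. Model $F^{\underline u}$ further requires each $S_i$ to be the natural order.

When $m=2$, Models $F^u$ and $F^{\underline u}$ coincide, since any other semiorder on two levels gives a partition that is not reduced.

We need only two facts about ETRI-nB-pd itself. It is nested in $E$ (BMP25). It also includes rule (2) for every relation
$$x\,S\,z\iff\sum_{i:\ g_i(x_i)\ge g_i(z_i)-q_i}\pi_i\ \ge\ \lambda,\tag{3}$$
where the $g_i$ are increasing, the $q_i$ are nonnegative, the $\pi_i$ are positive with sum 1, and $1/2\le\lambda\le1$ (BMP23, Section 2.1). In particular, it contains $F^{\underline u}$.

*Remark 1.* We use the inclusions between the models, but not their strictness. In fact, the example given for $F\subsetneq E$ in the October 2024 version of BMP25 belongs to $F$. Its minimal satisfactory alternatives are $1111$ and $2220$. It is obtained with the natural orders, the single profile $2221$, the minimal winning coalitions $\{4\}$ and $\{1,2,3\}$, and the vetoes $2\,V_i\,0$ for $i\le3$.

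BMP25 show that a partition belongs to $F^{\underline u}$ iff the minimal elements of $\mathcal A$ form a maximal antichain. We use a local form of this result, which tells the analyst what can be inferred beyond dominance.

**Lemma 1.** *For a reduced partition, the following are equivalent.*

1. *It has a representation in $F^{\underline u}$.*
2. *$\mathcal U$ is a union of sets of the form $\{x:x<p\}$, with $p\in X$.*
3. *Whenever every upper cover of $x$ has a lower cover in $\mathcal A$, we have $x\in\mathcal A$.*

*Proof.* In $F^{\underline u}$, the relation $P$ is $>$ and the profiles form an antichain, so the second clause of (2) follows from the first. Thus 1 implies 2. For the converse, take the maximal $p$'s as profiles.

Assume 2 and let $x\in\mathcal U$, with $x<p$ for one of the $p$'s. Choose an upper cover $z\le p$ of $x$. All lower covers of $z$ are in $\mathcal U$, which proves 3. Conversely, 3 gives each $x\in\mathcal U$ an upper cover $z$ such that $\{y:y<z\}\subseteq\mathcal U$, which proves 2. ∎

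## 4 Thresholds and coalitions: no saving

In this section $n\ge10$. Call an integer $k$ *central* if $r/2-1\le k\le r/2$. For such a $k$, we have $|L_k|+|L_{k+1}|=w+w'$. Moreover, each element of $L_k\cup L_{k+1}$ has at least $n/2-1\ge4$ positive coordinates, and at least 4 coordinates smaller than $m-1$. We use this freely.

As in the classical lower bound for monotone functions, we perturb the partition
$$\mathcal U_k=\{x:|x|\le k\}.$$
The issue is to know which perturbations are pseudo-disjunctive.

**Lemma 2.** *Let $k$ be central and $p\in L_{k+2}$.*

1. *A monotone partition that agrees with $\mathcal U_k$ outside $\{x:x\le p\}$ is reduced.*
2. *$\mathcal U_k$, $\ \mathcal U_k\cup\{x:x<p\}$ and, for every $y\in L_k$, $\ \mathcal U_k\setminus\{y\}$ are partitions of $F^{\underline u}$.*

*Proof.* Fix $i$ and $a\ge1$. Since $m-1\le k+1\le r-(m-1)$, there is $x\in L_{k+1}$ with $x_i=a$. For part 1, it suffices to find such an $x$ with $x-e_i\not\le p$. If $x-e_i\le p$, these two alternatives differ on at most two attributes. So there is $j\ne i$ with $x_j=p_j<m-1$. Take $l\notin\{i,j\}$ with $x_l>0$ and replace $x$ by $x+e_j-e_l$.

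The partitions in part 2 are reduced by part 1. The first two satisfy condition 2 of Lemma 1. For the third, we need each $x\in\mathcal U_k\setminus\{y\}$ to have an upper cover whose lower covers all lie in $\mathcal U_k\setminus\{y\}$. If $|x|<k$, any upper cover will do. If $|x|=k$, take one that does not cover $y$. This is possible because two distinct alternatives have at most one common upper cover. ∎

By Lemma 1, $\mathcal U_k\cup\{y\}$ is not a partition of $F^{\underline u}$ when $y\in L_{k+1}$. The next result shows that one threshold is enough to obtain it.

**Proposition 1.** *Let $k$ be central, and let $y\in L_{k+1}$ have a coordinate different from $0$ and $m-1$. Then $\mathcal U_k\cup\{y\}$ is a partition of $F^u$ and of ETRI-nB-pd, with a threshold on only one attribute.*

*Proof.* Suppose that $y_1=c$, with $0<c<m-1$. Let $g_1$ increase by 1 from $c-1$ to $c$ and from $c$ to $c+1$, and by 2 at all other steps. Use (3) with $\lambda=1$, $q_1=1$ and $q_i=0$ for $i\ne1$. This is a relation of Model $F^u$. It respects dominance, in the sense that $x'\ge x\,S\,z\ge z'$ implies $x'\,S\,z'$. So does $P$, and (2) therefore yields a monotone partition.

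If $x\,P\,z$, then either $x>z$, or we have $x_1\in\{c-1,c\}$, $z_1=x_1+1$ and $x_{-1}>z_{-1}$. Hence no alternative beats one of higher rank. Within a layer,
$$x\,P\,z\iff x_1\in\{c-1,c\}\text{ and }z=x+e_1-e_j\text{ for some }j\ne1.\tag{4}$$
Take
$$\mathcal P=\{p\in L_{k+1}:p_1\ne c\}\setminus\{y+e_1-e_j:j\neq1\}.$$
By (4), no profile beats an element $z$ of $L_{k+1}$ with $z_1\ne c$. So $\mathcal P$ is admissible, and all such $z$ are in $\mathcal A$.

Now let $z\in L_{k+1}$ with $z_1=c$. It is beaten by the profile $z-e_1+e_j$, for any $j\ne1$ with $z_j<m-1$. If $z=y$, it beats no profile, by (4), so that $y\in\mathcal U$. If $z\ne y$, these two alternatives have at most one common lower cover. So some $z+e_1-e_j$ with $j\ne1$ is a profile. Since $z$ beats it, $z\in\mathcal A$.

Next, let $x\in L_k$. It beats no profile. We show that some profile beats it.

- If $x_1\notin\{c,c+1\}$, any upper cover $x+e_j$ with $j\ne1$ is a profile.
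- If $x_1=c$, such an upper cover is beaten by a profile, and hence so is $x$.
- If $x_1=c+1$, it suffices to find an upper cover $x+e_j\not\le y+e_1$ with $j\ne1$, since this is a profile. If $x\not\le y+e_1$, any of them will do. Otherwise, $x$ and $y+e_1$ differ on at most two attributes, and we take $j\ne1$ with $x_j=y_j<m-1$.

Thus $L_k\cup\{y\}\subseteq\mathcal U$ and $L_{k+1}\setminus\{y\}\subseteq\mathcal A$. Every element of $L_{k+2}$ has a lower cover other than $y$. Monotonicity now gives $\mathcal U=\mathcal U_k\cup\{y\}$, which is reduced by Lemma 2. ∎

**Theorem 1.** *Let $n\ge10$. If $M$ is $F^c$, $F$, $E$ or ETRI-nB-pd, then*
$$Q_M\ge\overline Q_M\ge C_M=w+w'.$$
*The same holds for $F^u$ when $m\ge3$.*

*Proof.* The minimal elements of $\mathcal A$ and the maximal elements of $\mathcal U$ form a checking set, so that $C_M\le w+w'$.

For the converse, it suffices to find a central $k$ such that $\mathcal U_k\cup\{y\}$ is a partition of $M$ for all $y\in L_{k+1}$. Together with Lemma 2, this forces every checking set of $\mathcal U_k$ to contain $L_k\cup L_{k+1}$.

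*The case $m\ge3$.* We choose a central $k$ such that $m-1$ does not divide $k+1$. If $r$ is even, one of $h-1$ and $h$ is suitable. If $r$ is odd, $h$ is suitable, because $2(h+1)=n(m-1)+1$. Every $y\in L_{k+1}$ then has a coordinate different from $0$ and $m-1$, and Proposition 1 applies.

*The case $m=2$.* Take $k=h$, the natural orders and the single profile $(1,\dots,1)$. Give weight 1 to the attributes with $y_i=1$ and weight $1+1/n$ to the others. Let a coalition be winning if its weight is at least $k+1+1/n$, which exceeds half the total weight. An alternative $x$ is in $\mathcal A$ iff $\{i:x_i=1\}$ is winning, that is, iff $|x|\ge k+1$ and $x\ne y$. This is a representation in $F^c$ and, after normalizing the weights, in ETRI-nB-pd. The partition is reduced by Lemma 2. ∎

## 5 Model $F^{\underline u}$: half as many questions

**Theorem 2.** *As $n\to\infty$, uniformly in $m\ge2$,*
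$$\Big(1+\frac1n-O\Big(\frac1{n^2}\Big)\Big)w\ \le\ C_{F^{\underline u}}\ \le\ \overline Q_{F^{\underline u}}\ \le\ \Big(1+O\Big(\frac1n\Big)\Big)w$$
*and*
$$Q_{F^{\underline u}}\le\Big(1+O\Big(\frac{\log^2n}{n}\Big)\Big)w.$$

Our strategies ask almost all their questions inside one up-set, and mostly about alternatives having few lower covers in that up-set. We first show that such a set of alternatives is hardly larger than $w$.

### 5.1 An inequality for up-sets

Put $\omega(a)=a(m-a)/m^2$ for $0\le a\le m$. For a level $a$ and an alternative $x$, put
$$\psi(a)=\frac{\omega(a)+\omega(a+1)}2,\qquad \xi(a)=\omega(a)-\omega(a+1)=\frac{2a-m+1}{m^2},\qquad \Psi(x)=\sum_i\psi(x_i).$$
We have $0\le\psi\le1/4$ and $|\xi|\le1/m$. The reflection $a\mapsto m-1-a$ preserves $\psi$ and changes the sign of $\xi$.

Call $x$ *regular* if $\Psi(x)\ge n/16$. Call a subset of $X$ *thin* if, for some $i$, it meets each line parallel to $e_i$ at most once.

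**Lemma 3.** *A thin set contains at most $we^{-\Omega(n)}$ alternatives that are not regular.*

*Proof.* The mean of $\psi$ over the $m$ levels is $(m^2-1)/(6m^2)\ge1/8$. A line parallel to $e_i$ can contain a non-regular alternative only if $\sum_{j\ne i}\psi(x_j)<n/16$. By Hoeffding's inequality, this holds for a fraction $e^{-\Omega(n)}$ of the $m^{n-1}$ lines. We conclude by (1). ∎

For $B\subseteq X$, let $d_B(x)$ be the number of lower covers of $x$ that lie in $B$.

**Lemma 4.**

1. *There is a number $W\le(1+O(1/n))w$ such that, for every up-set $B$ and every set $Y\subseteq B$ of regular alternatives,*
$$|Y|\le W+\frac4n\sum_{x\in Y}d_B(x).$$
2. *Both $|L_{h+1}|$ and $|L_{h+2}|$ equal $(1-O(1/n))w$.*

This kind of inequality is known. It can be obtained, with another exceptional set, from the flux inequality and the flow of Ashkenazi (2027), which refines that of Falgas-Ravry et al. (2023). We give a short direct proof, by normalizing the weights $\omega$ used by Pohoata and Zakharov (2021).

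*Proof.* Put
$$\phi(x)=\max\{\Psi(x),n/16\},\qquad \phi_i(x)=\max\{\Psi(x)-\psi(x_i),n/16\},\qquad \delta_i=\frac1{\phi_i}-\frac1\phi.$$
Then $\phi_i(x)$ does not depend on $x_i$, and $0\le\delta_i\le64/n^2$.

Give the edge between $x-e_i$ and $x$ the weight $\omega(x_i)/\phi_i(x)$, which is at most $4/n$. Let $\alpha(x)$ and $\beta(x)$ be the total weights of the edges joining $x$ to its lower and upper covers, respectively. Since $\omega(0)=\omega(m)=0$,
$$\frac{\alpha(x)+\beta(x)}2=\frac{\Psi(x)}{\phi(x)}+\sum_i\psi(x_i)\delta_i(x).\tag{5}$$
This quantity is at most $1+16/n$, and it is at least 1 if $x$ is regular. Likewise, $\Delta=\alpha-\beta$ equals $\Delta_0+\varepsilon$, where
$$\Delta_0(x)=\frac{2|x|-r}{m^2\phi(x)},\qquad\varepsilon(x)=\sum_i\xi(x_i)\delta_i(x).$$
The $i$th term of $\varepsilon$ is at most $64/(mn^2)$ in absolute value. It changes sign when coordinate $i$ is reflected, and it is unchanged when another coordinate is reflected. The terms are therefore orthogonal. The Cauchy–Schwarz inequality and (1) give
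$$\sum_{x\in X}|\varepsilon(x)|\le 64\,m^{n-1}n^{-3/2}=O(w/n).\tag{6}$$

On $L_h\cup L_{h+1}\cup L_{h+2}$, we have $|\Delta|=O(1/n)$. By (5), $\alpha$ and $\beta$ are at most $1+O(1/n)$ on these layers, and at least $1-O(1/n)$ at their regular elements. Layers are thin, and $\sum_{L_k}\beta=\sum_{L_{k+1}}\alpha$. Taking $k=h$ and $k=h+1$ and using Lemma 3 proves part 2.

For an up-set $B$, let $\alpha_B(x)$ be the weight of the edges joining $x$ to its lower covers outside $B$. Edges inside $B$ cancel, so that
$$\sum_B\Delta=\sum_B\alpha_B.\tag{7}$$
Let $\Delta^+$ and $\Delta^-$ be the positive and negative parts of $\Delta$, and put $W=\sum_X\Delta^+$. The function $\Delta_0$ is positive exactly on the up-set $H=\{x:|x|>h\}$. By (6) and (7),
$$W\le\sum_H\Delta+2\sum_X|\varepsilon|=\sum_{L_{h+1}}\alpha+O(w/n)\le(1+O(1/n))w.$$
For any up-set $B$, (7) gives
$$\sum_B(\alpha_B+\Delta^-)=\sum_B\Delta^+\le W.$$
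Each term on the left is nonnegative. At a regular $x$, it is at least
$$\max\{\alpha(x),\beta(x)\}-\frac4n d_B(x)\ \ge\ 1-\frac4n d_B(x).$$
Summing over $Y$ proves part 1. ∎

### 5.2 The lower bound

By Lemma 2, a checking set of $\mathcal U_h$ must contain $L_h$. It must also contain a lower cover of each $p\in L_{h+2}$. Since an alternative has at most $n$ upper covers,
$$C_{F^{\underline u}}\ge w+\frac{|L_{h+2}|}n.$$
Part 2 of Lemma 4 now gives the lower bound in Theorem 2.

### 5.3 Locating the frontier

Both strategies begin with a cheap phase that uses only monotonicity. Its last step resembles the container argument of Sapozhenko used by Ilinca and Kahn (2013). An alternative is *open* if its category does not follow by dominance from the answers received so far.

**Lemma 5.** *There is a deterministic procedure that, for any monotone partition, asks $O(w/n)$ questions and leaves $O(w)$ open alternatives, all of them regular.*

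*Proof.* We write $Z$ for the current set of open alternatives.

*Step 1.* We arrange that $Z$ is a union of at most $n$ thin sets. For $m=2$, this holds from the start.

For $m\ge3$, let $G$ consist of the even levels and of $m-1$, so that $|G|\le3m/4$. We determine the partition on $G^n$, one two-dimensional slice at a time. In a slice, we repeatedly ask about the corner having the largest remaining first coordinate and the smallest remaining second one. Each answer settles a row or a column. The total cost is at most $2|G|^{n-1}\le we^{-\Omega(n)}$.

Let $x^-$ and $x^+$ be obtained by rounding $x$ down and up to $G^n$. If $x$ is open, then $x^-\in\mathcal U$ and $x^+\in\mathcal A$. So, for some $i$,
$$(x_1^+,\dots,x_{i-1}^+,x_i^-,x_{i+1}^-,\dots,x_n^-)\in\mathcal U,\qquad (x_1^+,\dots,x_{i-1}^+,x_i^+,x_{i+1}^-,\dots,x_n^-)\in\mathcal A.$$
Given $i$ and $x_{-i}$, monotonicity determines the consecutive elements $x_i^-<x_i^+$ of $G$. It therefore determines $x_i$, the only level between them. So the open alternatives associated with a given $i$ form a thin set.

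*Step 2.* We ask about all open alternatives that are not regular. By Lemma 3, this costs at most $we^{-\Omega(n)}$. By (1), we also have $|Z|\le nm^{n-1}\le3n^{3/2}w$.

*Step 3.* We claim that, whenever $|Z|>12W$, some $x\in Z$ has at least $(n/8)^3/6$ open alternatives below it and at least as many above it.

Let $B_0$ be the up-set of alternatives not known to be in $\mathcal U$, and put
$$B_{t+1}=\{x\in B_t:d_{B_t}(x)\ge n/8\}.$$
These are up-sets, because $x-e_j\in B_t$ and $y\ge x$ imply $y-e_j\in B_t$. Lemma 4, applied to $B_t$ and $Y=Z\cap(B_t\setminus B_{t+1})$, gives $|Y|\le W+|Y|/2$. Hence $|Z\setminus B_3|\le6W$.

From any $x\in Z\cap B_3$, there are at least $(n/8)^3$ descending paths of three edges in $B_0$. Their endpoints are open, and each endpoint is reached by at most 6 paths. Reflecting all coordinates preserves regularity and gives the same statement upwards. This proves the claim.

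A question about such an $x$ removes $\Omega(n^3)$ elements from $Z$, whatever the answer. After $O(wn^{-3/2})$ questions, we have $|Z|\le12W$. ∎

In the next two subsections, the partition belongs to $F^{\underline u}$, and $Z$ is the fixed set of alternatives left open by Lemma 5. We put
$$B=\{x\in X:\text{all upper covers of }x\text{ are in }\mathcal A\}.$$
This is an up-set. It consists of $\mathcal A$ and the maximal elements of $\mathcal U$. Both strategies treat the layers from the top down. On reaching $L_k$, the analyst therefore knows $B\cap L_k$, and knows that the rest of $L_k$ lies in $\mathcal U$.

The set $T$ of alternatives asked about after the procedure of Lemma 5 will be contained in $B\cap Z$. By Lemmas 4 and 5, the total number of questions is then at most
$$(1+O(1/n))w+\frac4n\sum_{x\in T}d_B(x).\tag{8}$$

### 5.4 A randomized strategy

For $m=2$, a subset of a layer that contains a lower cover of every element of the next layer is a Turán system. Pikhurko (2025) showed that such systems can be within a constant factor of the counting bound; see also Gao et al. (2026). We need a comparable saving for every $B$, from an ordering that does not depend on $B$. Like Pikhurko, and Cooper et al. (2002) before him, we split the coordinates into blocks.

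Put each attribute in $N_1$ or $N_2$, independently and with equal probabilities. For $s=1,2$, give every vector of levels on $N_s$ an independent label $\theta_s$, uniform in $[0,1]$. We write $\theta_s(x)$ for the label of the restriction of $x$ to $N_s$, and we put
$$\theta(x)=\min\{\theta_1(x),\theta_2(x)\}.$$

In each layer, go through the elements of $B\cap Z$ in increasing order of $\theta$, breaking ties arbitrarily. If every upper cover of $x$ has a lower cover already known to be in $\mathcal A$, then $x\in\mathcal A$ by Lemma 1. Otherwise, ask about $x$.

Fix $x\in B\cap Z$. Let $J=\{j:x-e_j\in B\}$ and $d=|J|=d_B(x)$. Say that block $s$ *succeeds* if $\theta_s(x-e_j)<\theta(x)$ for some $j\in J\cap N_s$.

We claim that $x\notin T$ if both blocks succeed. Let $x+e_i$ be an upper cover of $x$. Choose $s$ with $i\notin N_s$, and let $j$ witness the success of block $s$. The alternative $y=x+e_i-e_j$ is a lower cover of $x+e_i$. It is in $\mathcal A$, because it covers $x-e_j\in B$. Moreover,
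$$\theta(y)\le\theta_s(y)=\theta_s(x-e_j)<\theta(x),$$
so the category of $y$ is known when $x$ is reached. This proves the claim.

Given the split, put $d_s=|J\cap N_s|$. Block $s$ fails exactly when the smallest of $d_s+2$ independent labels is $\theta_1(x)$ or $\theta_2(x)$. This has probability $2/(d_s+2)$. Since $d_s$ is binomial with parameters $d$ and $1/2$,
$$\mathbb E\,\frac1{d_s+1}=\frac{2-2^{-d}}{d+1}\le\frac2{d+1}.$$
Hence $\Pr(x\in T)\le8/(d+1)$, and
$$\mathbb E\sum_{x\in T}d_B(x)\le8|Z|=O(w).$$
By (8), $\overline Q_{F^{\underline u}}\le(1+O(1/n))w$.

### 5.5 A deterministic strategy

We replace the random order by a greedy one, analyzed as for set covering (Lovász, 1975). On reaching $L_k$, put $Y=B\cap Z\cap L_k$. Call $p\in L_{k+1}$ *live* as long as none of its lower covers belongs to $\mathcal A\setminus Z$ or has received the answer $\mathcal A$.

While some unasked element of $Y$ has a live upper cover, ask about an unasked element of $Y$ that has the largest number of them. When this stops, all unasked elements of $Y$ are in $\mathcal A$, by Lemma 1.

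Fix $d\in\{1,\dots,n\}$, and let $T_d=\{x\in T\cap L_k:d_B(x)\ge d\}$. Call $p\in L_{k+1}$ *rich* if it has at least $d$ lower covers in $\mathcal A$. Every $x\in T_d$ is in $\mathcal A$, since it covers an element of $B$. All its upper covers $x+e_i$ are rich, since $x-e_j\in B$ implies $x+e_i-e_j\in\mathcal A$.

Let $\rho$ be the current number of live rich elements; it never increases. If $p$ is live, its lower covers in $\mathcal A$ are unasked elements of $Y$. Double counting shows that $\rho\le n|Y|/d$ and that, when $\rho>0$, some unasked element of $Y$ has at least $\rho d/|Y|$ live upper covers.

Consequently, each question in $T_d$ decreases $\rho$ by at least $\max\{1,\rho d/|Y|\}$. After $\lceil(|Y|/d)\ln n\rceil$ such questions, we have $\rho\le|Y|/d$, so at most $|Y|/d$ more can follow. If $T_d$ is nonempty, then $|Y|\ge d$. In all cases, therefore,
$$|T_d|\le(\ln n+2)\frac{|Y|}d.$$
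Summing over $d$, and then over the layers, gives
$$\sum_{x\in T}d_B(x)\le(\ln n+2)(\ln n+1)|Z|=O(w\log^2n).$$
Together with (8), this completes the proof of Theorem 2. ∎

The two strategies use only monotonicity and condition 3 of Lemma 1. They therefore identify the up-set generated by any maximal antichain of $X$, whether or not the partition is reduced.

*Remark 2.* For completeness, we check that the lower bound of Theorem 1 on $Q_M$ is asymptotically attained, as Hansel's theorem leads one to expect. Take any monotone partition and apply Lemma 5. Let $Z$ be the current open set, and let $b$ be the largest integer such that some $x\in Z$ has at least $b$ lower covers and $b$ upper covers in $Z$. Lemma 4 and its reflection give
$$|Z|\le2W+4b|Z|/n.$$
Since $|Z|=O(w)$, asking about $x$ multiplies $|Z|-2W$, while this is positive, by at most $1-\Omega(n/w)$. After $O(w\log n/n)$ questions we have $|Z|\le2W+w/n$, and we ask about all of $Z$. With part 2 of Lemma 4, this shows that $Q_M=(2+o(1))w$ for every model in Theorem 1.

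## 6 Conclusion

For two categories and $n$ attributes with $m$ known levels each, we have shown that, in the worst case:

1. Model $F^{\underline u}$ requires asymptotically half as many questions as the pseudo-conjunctive model, as $n\to\infty$ and uniformly in $m$.
2. In that model, the relative excess over $w$ has exact order $1/n$, both for checking and for randomized identification.
3. For $n\ge10$, Models $F^c$, $F$ and ETRI-nB-pd offer no saving in checking. Neither does $F^u$ when $m\ge3$.

The analyst thus gains from the pseudo-disjunctive rule when unanimity is required and the data can be treated without thresholds. Proposition 1 explains why this gain is fragile: one threshold allows an isolated alternative just above the frontier to be unsatisfactory, and only a direct question can detect it.

We have not determined the exact order of the second term for deterministic strategies, where our bounds differ by a factor $\log^2n$. Theorem 2 also says little about a small number of attributes, and scales of unequal lengths remain to be studied.
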